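# A SHORT PROOF THAT $O(((m+n)n^2+(m+n)^{1.5}n)L)$ ARITHMETIC OPERATIONS SUFFICE FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Vaidya proved that a linear program with integer data, $m$ constraints and $n$ variables can be solved exactly in $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations on $O(L)$-bit numbers. Here $L$ is a logarithmic bound on the dimensions, data and subdeterminants, and is supplied to the algorithm. We give a short proof of this theorem that includes initialization, rounding errors and the recovery of an optimal vertex when one exists. The program is turned into an unconstrained $\ell_1$ problem, which is solved by an iteration starting at the origin. One invariant accounts for the start, the convergence, the final accuracy and the sizes of the numbers.

*Key words:* Linear programming, complexity, least absolute deviations, rank one updates.

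## 1. Introduction

This paper concerns the linear program

$$\max\ c^{\mathrm T}x\quad\text{s.t.}\quad Ax\ge b,$$

with $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^n$. Nothing is assumed about the feasible region or the rank of $A$. Let $L$ be an integer such that

$$L\ge \log_2(\text{largest absolute value of a minor of }A)+\log_2\|b\|_\infty+\log_2\|c\|_\infty+\log_2(m+n),$$

where an argument equal to zero is replaced by 1. As in [21], the algorithm is given $L$. An arithmetic operation is an addition, subtraction, multiplication, division with remainder, or comparison of integers.

For $m\ge n$, Khachiyan's ellipsoid algorithm [10] takes $O(mn^3L)$ operations, Karmarkar's algorithm [9] takes $O((m^{1.5}n^2+m^2n)L)$, and Renegar's [16] takes $O(m^{1.5}n^2L)$. Vaidya [21] obtained the following bound, and Gonzaga [7] independently obtained $O((m+n)^3L)$.

**Theorem 1.** *There is a deterministic algorithm that, given $A,b,c$ and $L$, finds an optimal solution or correctly reports that the program is infeasible or unbounded. It performs $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations on integers of $O(L)$ bits. If $A$ has rank $n$, the optimal solution it finds is a vertex.*

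Our contribution is a simpler proof. Faster algorithms are now known in other settings. For instance, Jiang, Kyng and Zöcklein [8] solve feasible, bounded programs approximately in essentially matrix multiplication time. Their algorithm is randomized, and its elementary version takes cubic time up to logarithmic factors, so it does not yield Theorem 1.

Section 2 explains the approach and its relation to earlier work. Section 3 gives an algorithm for the $\ell_1$ problem, and Sections 4 and 5 prove that it is correct. Section 6 counts the rank one changes. Section 7 reduces linear programming to the $\ell_1$ problem, Section 8 deals with precision, and Section 9 recovers a vertex and completes the proof.

## 2. An overview

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Products, quotients and absolute values of vectors are taken coordinatewise, and a scalar added to a vector is added to each coordinate.

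Suppose we wish to minimize $\|r\|_1$, where $r=Bx-h$. A point $x$ is optimal if some $y$ satisfies $B^{\mathrm T}y=0$, $\|y\|_\infty\le1$ and $r=|r|y$. We relax the last equation to

$$r=(\mu+|r|)\,y,\qquad \mu>0,$$

and ask only that it hold up to an error of norm $\mu/25$. The bound on $y$ is then automatic, so no inequality constraint remains. For large $\mu$ the requirement is met by $x=0$, $y=0$. For small $\mu$ it forces $x$ to be nearly optimal. One weighted least squares step reduces the error enough to let us decrease $\mu$ and round $x$. The weights need only be correct to within five percent, so they seldom change.

The simplest proof of Theorem 1 that we can assemble from the literature runs as follows. One follows the central path by short steps with partial updating [7, 14, 17], starts from a centered point of an auxiliary program, controls the maintained inverse as in [6], and moves to a vertex at the end. Short accounts of path following and its initialization are given in [11, 13]. Our proof dispenses with three parts of that argument.

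First, there is no interior. Every $x\in\mathbb R^n$ is a legitimate iterate. We neither construct a centered starting point nor check that an exact or rounded step preserves feasibility. A single Lipschitz estimate covers both the rounding and the change of $\mu$.

Second, there is no separate argument to keep the slacks away from zero, which in [21] uses the vertices of the shrinking polytopes. The slacks are replaced by the numbers $\mu+|r_i|$, which are at least $\mu$ by definition. The lemma that gives the final accuracy also bounds them from above. Subdeterminants play no part in the analysis of the iteration.

Third, the final rounding accepts any point, feasible or not. Infeasibility and unboundedness are read off from its output, with no second run. We also need none of the centers, potentials and power series of [21].

Several ingredients are borrowed. Lazy rank one updating and its amortization are due to Karmarkar [9]. Measuring proximity by the best available dual vector follows Roos and Vial [18]. The error analysis in Section 8 is a rank one version of the backward stability argument of Ghadiri, Peng and Vempala [6, Lemma 1.7]. Reducing linear programming to $\ell_1$ minimization by large penalties is standard (see the remarks in [4]), as is moving to a vertex [15] in exact arithmetic [3]. We prove the versions that we use.

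The iteration is an approximate Newton method for $\sum_i(|r_i|-\mu\ln(1+|r_i|/\mu))$. The summand is, up to scaling, Fair's loss from robust statistics [5], and it also serves as a regularizer in [8]. Its conjugate is a barrier for $[-1,1]$, so our method is a relative of barrier methods for the dual problem. The closest in outline is the homotopy of Bubeck, Cohen, Lee and Li [1], which gradually removes a smoothing of $|t|^s$ for $1<s<\infty$; its bounds blow up as $s\to1$. Continuation in a smoothing parameter was applied to the $\ell_1$ problem by Madsen and Nielsen [12], and other path-following methods with infeasible iterates appear in [2, 20].

## 3. The algorithm

Let $B$ be an integer $p\times n$ matrix whose first $n$ rows form the identity, and let $h\in\mathbb Z^p$. Let $N$ be an integer with

$$N\ge\max\Big\{100,\ p,\ 25\|h\|_1,\ \sum_{i,j}|B_{ij}|\Big\},$$

so that $\|B\|\le N$. Put $q=200\lceil\sqrt p\,\rceil$.

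The algorithm keeps a point $x$, a positive integer $\mu$, and a diagonal matrix $D$ with entries $d_1,\dots,d_p$. We write

$$r=Bx-h,\qquad \rho=\mu+|r|,\qquad \sigma(t)=\frac{t}{\mu+|t|},$$

and apply $\sigma$ to vectors coordinatewise. A superscript $+$ marks values at the end of an iteration.

Initially $x=0$, $\mu=N$ and $d_i=\rho_i$ for all $i$. While $\mu\ge q$, the following steps are repeated.

(1) Let $u$ be the solution of $\mu\,B^{\mathrm T}D^{-2}Bu=B^{\mathrm T}\sigma(r)$. Take as $x^+$ any point with $\|x^+-(x-u)\|\le 1/N$.

(2) Set $\mu^+:=\mu-\lfloor\mu/q\rfloor$.

(3) For each $i$ with $|\rho_i^+-d_i|>d_i/20$, *reset* $d_i:=\rho_i^+$.

**Theorem 2.** *The algorithm halts after $O(\sqrt p\log N)$ iterations at a point $x$ with*

$$\|Bx-h\|_1\le\|Bx'-h\|_1+2pq\qquad\text{for all }x'\in\mathbb R^n.$$

*It can be carried out with $O((pn^2+p^{1.5}n)\log N)$ arithmetic operations on integers of $O(\log N)$ bits.*

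Define $e(r,\mu,y)=r-(\mu+|r|)y$. The invariant of the algorithm is that

$$\|e(r,\mu,y)\|\le\mu/25\quad\text{for some }y\text{ with }B^{\mathrm T}y=0.\tag{3.1}$$

It holds initially with $y=0$, since $\|h\|\le N/25$. The vector $y$ is never computed. Theorem 2 rests on four lemmas.

**Lemma 1.** *Let $r=Bx-h$, $\mu>0$, $B^{\mathrm T}y=0$ and $\|e(r,\mu,y)\|\le\mu$. Then $\|y\|_\infty\le1$, and $\|r\|_1\le\|Bx'-h\|_1+2p\mu$ for all $x'$.*

**Lemma 2.** *If (3.1) holds at the start of an iteration, then it holds at the end. Moreover $\|D^{-1}(\rho^+-\rho)\|\le1/10$, where $D$ is the matrix used in step (1).*

**Lemma 3.** *There are at most $2q\ln N$ iterations and at most $1600\,p\ln N$ resets.*

**Lemma 4.** *The algorithm can be run on integers of $O(\log N)$ bits, keeping the coordinates of $x$ multiples of $N^{-25}$. It then uses $O(pn^2)$ operations at the start, $O(pn)$ per iteration and $O(n^2)$ per reset.*

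By Lemma 2, (3.1) holds when the algorithm halts. At that time $\mu<q$, so Lemma 1 gives the accuracy claimed in Theorem 2. Lemmas 3 and 4 give the operation count. The four lemmas are proved in Sections 4, 5, 6 and 8 respectively.

## 4. Consequences of the invariant

**Proof of Lemma 1.** Write $e=e(r,\mu,y)$. Since $y_i=(r_i-e_i)/(\mu+|r_i|)$ and $|e_i|\le\mu$, we have $|y_i|\le1$ and

$$|r_i|-y_ir_i=\frac{\mu|r_i|+e_ir_i}{\mu+|r_i|}\le2\mu.$$

Summing over $i$ and using $B^{\mathrm T}y=0$,

$$\|r\|_1-2p\mu\le y^{\mathrm T}r=y^{\mathrm T}(Bx'-h)\le\|Bx'-h\|_1.\qquad\square$$

Taking $x'=0$ shows that $\|r\|_1\le N+2N^2$ under (3.1). The first $n$ rows of $B$ give $\|x\|_1\le\|r\|_1+\|h\|_1$. Each $d_i$ is a present or past value of $\rho_i$, and $1\le\mu\le N$. Hence, as long as (3.1) has held,

$$\|x\|_1\le N^3,\qquad 1\le\rho_i\le N^3,\qquad 1\le d_i\le N^3.\tag{4.1}$$

## 5. A single iteration

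**Proof of Lemma 2.** Let $y$ be as in (3.1), and write $e=e(r,\mu,y)$, so that $\sigma(r)-y=e/\rho$. The initialization and step (3) ensure that $|\rho_i-d_i|\le d_i/20$. In particular $\mu/2\le d_i\le\frac{20}{19}\rho_i$.

Put $z=D^{-1}Bu$, and let $\Pi$ be the orthogonal projection onto the column space of $D^{-1}B$. The definition of $u$ gives $\mu z=\Pi D\sigma(r)$, and $B^{\mathrm T}y=0$ gives $\Pi Dy=0$. Thus $\mu z=\Pi D(e/\rho)$, and

$$\|z\|\le\frac{20}{19}\cdot\frac1{25}<\frac1{20}.\tag{5.1}$$

Consider first the exact step, with $\mu$ unchanged. Let

$$r'=r-Bu=r-Dz,\qquad y'=\sigma(r)-\mu D^{-1}z.$$

The equation defining $u$ says that $B^{\mathrm T}y'=0$. The function $\sigma$ has derivative $\mu/(\mu+|t|)^2$ at every real $t$. By the mean value theorem there is a $\theta_i$ between $r_i$ and $r_i'$ such that

$$e_i(r',\mu,y')=(\mu+|r_i'|)\big(\sigma(r_i')-y_i'\big)=\mu z_i\cdot\frac{\mu+|r_i'|}{d_i}\left(1-\frac{d_i^2}{(\mu+|\theta_i|)^2}\right).$$

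By (5.1), both $\mu+|r_i'|$ and $\mu+|\theta_i|$ are within $d_i/20$ of $\rho_i$, and so lie in $[0.9d_i,\,1.1d_i]$. The factor multiplying $\mu z_i$ is therefore at most $1.1(0.9^{-2}-1)<0.3$ in absolute value. Hence $\|e(r',\mu,y')\|\le0.015\mu$, and Lemma 1, applied at $x-u$, gives $\|y'\|_\infty\le1$.

Now allow for the error in step (1) and the change in step (2). Since $\mu\ge q\ge200\sqrt p$,

$$\|r^+-r'\|\le1\le\mu/200,\qquad \sqrt p\,(\mu-\mu^+)\le\mu/200.\tag{5.2}$$

As $\|y'\|_\infty\le1$, the definition of $e$ yields

$$\|e(r^+,\mu^+,y')\|\le\|e(r',\mu,y')\|+2\|r^+-r'\|+\sqrt p\,(\mu-\mu^+)\le0.03\mu\le\mu^+/25.$$

This proves (3.1) at the end of the iteration. Finally,

$$|\rho_i^+-\rho_i|\le d_i|z_i|+|r_i^+-r_i'|+(\mu-\mu^+).$$

Dividing by $d_i\ge\mu/2$ and using (5.1) and (5.2), we get $\|D^{-1}(\rho^+-\rho)\|\le0.05+0.01+0.01<1/10$. $\square$

## 6. Amortizing the rank one changes

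**Proof of Lemma 3.** When $\mu\ge q$ we have $\lfloor\mu/q\rfloor\ge\mu/(2q)$. After $T$ iterations, therefore, $1\le\mu\le N\exp(-T/(2q))$, and so $T\le2q\ln N$.

In each iteration, credit the index $i$ with $|\rho_i^+-\rho_i|/d_i$. By Lemma 2 and the Cauchy–Schwarz inequality, one iteration hands out at most $\sqrt p/10$ in all. From the time $d_i$ is set until it is next reset, $d_i$ is constant and $\rho_i$ moves by more than $d_i/20$. So $i$ collects more than $1/20$ for each of its resets. Since $q\le400\sqrt p$, the number of resets is at most $2T\sqrt p\le1600\,p\ln N$. $\square$

## 7. Recasting a linear program as an $\ell_1$ problem

We return to the program of Section 1, and put $\Delta=4^L$. Expansion along the last row and column shows that every minor of

$$\begin{bmatrix}A&b\\ c^{\mathrm T}&0\end{bmatrix}\tag{7.1}$$

is at most $\Delta$ in absolute value. Let $a_1^{\mathrm T},\dots,a_m^{\mathrm T}$ be the rows of $A$, and add the target $c^{\mathrm T}x\ge2\Delta$ by setting $a_0=c$ and $b_0=2\Delta$. Define

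$$t_i(x)=b_i-a_i^{\mathrm T}x,\qquad F(x)=\sum_{i=0}^m w_i\max\{t_i(x),0\},$$

where $w_0=1$ and $w_1=\dots=w_m=4\Delta^2$.

Call a point $v$ *basic* if it is the unique solution of $n$ equations chosen from $t_i(x)=0$ $(0\le i\le m)$ and $x_j=0$ $(1\le j\le n)$. Let $\delta$ be the absolute value of the determinant of such a system. By Cramer's rule, $1\le\delta\le\Delta$ and $\delta v$ is integral. Each of $\delta v_j$ and $\delta t_i(v)$ is zero or, up to sign, a minor of (7.1) with its corner entry changed to $b_0$. Thus

$$|v_j|\le R,\qquad |t_i(v)|\le R,\qquad\text{where }R=3\Delta^2.\tag{7.2}$$

If the equation $t_0(x)=0$ is not used, then $\delta c^{\mathrm T}v$ is, up to sign, a minor of (7.1) itself, and so $|c^{\mathrm T}v|\le\Delta$.

We use two textbook facts about a nonempty polyhedron $\{x:Ax\ge b\}$ [19, Chapters 7 and 8]. A linear function that is bounded above on it attains its maximum on a minimal face. Every minimal face has the form $\{x:A'x=b'\}$ for a subsystem $A'x\ge b'$. Complete a maximal independent set of these equations by equations $x_j=0$. It follows that a feasible program has a feasible point with $|c^{\mathrm T}x|\le\Delta$, and that a finite optimal value is at most $\Delta$.

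**Lemma 5.** *Let $v$ be a basic point that minimizes $F$ over $\mathbb R^n$.*

(i) *If $v$ violates $Ax\ge b$, the program is infeasible.*

(ii) *If $Av\ge b$ and $c^{\mathrm T}v\ge2\Delta$, the program is unbounded.*

(iii) *If $Av\ge b$ and $c^{\mathrm T}v<2\Delta$, then $v$ is optimal.*

**Proof.** In case (i), $t_i(v)\ge1/\Delta$ for some $i\ge1$, so $F(v)\ge4\Delta$. A feasible program would have a point with $F\le3\Delta$. Case (ii) holds because a finite optimal value is at most $\Delta$. In case (iii), every feasible $x$ satisfies

$$\max\{2\Delta-c^{\mathrm T}x,0\}=F(x)\ge F(v)=2\Delta-c^{\mathrm T}v>0,$$

and so $c^{\mathrm T}x\le c^{\mathrm T}v$. $\square$

To apply Theorem 2, let $p=n+2m+2$, $q=200\lceil\sqrt p\,\rceil$ and $S=\Delta^2(2pq+nR)$. The function

$$\Phi(x)=\|x\|_1+S\sum_{i=0}^m w_i\big(|t_i(x)|+|t_i(x)+R|\big)$$

has the form $\|Bx-h\|_1$ required in Section 3, with $p$ rows and $N=2^{O(L)}$. Let $\hat x$ be the point that the algorithm returns for it.

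**Lemma 6.** *For every basic point $v$, $F(\hat x)\le F(v)+1/(2\Delta^2)$.*

**Proof.** For real $t$ we have $|t|+|t+R|\ge2\max\{t,0\}+R$, with equality if $t\ge-R$. Put $C=SR\sum_iw_i$. Theorem 2 and (7.2) give

$$2SF(\hat x)+C\le\Phi(\hat x)\le\Phi(v)+2pq\le2SF(v)+C+nR+2pq.$$

Now divide by $2S$. $\square$

## 8. Precision of the computation

**Proof of Lemma 4.** Let $\eta=N^{-25}$. To *round* is to replace each entry by a nearest multiple of $\eta$, breaking ties upwards. This preserves the symmetry of a matrix, and it changes a vector of length at most $p$, or an $n\times n$ matrix, by at most $N\eta$ in norm.

We argue by induction on the iterations. As long as step (1) has met its tolerance, (4.1) and Lemma 3 apply to the run so far. We show that the next step then meets it too.

Let $\beta_i^{\mathrm T}$ be the $i$th row of $B$, and let $H=B^{\mathrm T}D^{-2}B=\sum_i d_i^{-2}\beta_i\beta_i^{\mathrm T}$. Start from $H_0=\operatorname{diag}(d_1^{-2},\dots,d_n^{-2})$, add the other $p-n$ terms one at a time, and then process the resets one at a time. The current $H$ is thus reached by at most $p+1600\,p\ln N\le N^3$ changes of the form $H_k=H_{k-1}+\gamma\beta\beta^{\mathrm T}$, where $\gamma$ is a scalar and $\beta$ is one of the $\beta_i$. By (4.1) and the identity rows of $B$, the eigenvalues of every $H_k$ lie in $[N^{-6},N^2]$.

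We maintain an approximate inverse by setting $G_0=H_0^{-1}$, which is an integer matrix, and letting $G_k$ be the rounding of

$$G_{k-1}-\frac{\gamma\,(G_{k-1}\beta)(G_{k-1}\beta)^{\mathrm T}}{1+\gamma\,\beta^{\mathrm T}G_{k-1}\beta}.\tag{8.1}$$

Suppose $X$ and $Y$ are symmetric, the eigenvalues of $X$ are at least $\lambda>0$, and $\|X-Y\|\le\lambda/2$. Then $Y$ is positive definite, and $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ gives

$$\|X^{-1}-Y^{-1}\|\le2\lambda^{-2}\|X-Y\|.\tag{8.2}$$

We claim that $G_k$ is positive definite and $\|G_k^{-1}-H_k\|\le kN^6\eta$. Assume this for $k-1$, and let $J=G_{k-1}^{-1}+\gamma\beta\beta^{\mathrm T}$. Then

$$\|J-H_k\|=\|G_{k-1}^{-1}-H_{k-1}\|\le(k-1)N^6\eta\le N^{-16},$$

so the eigenvalues of $J$ lie in $(0,2N^2]$. By the Sherman–Morrison formula, (8.1) is well defined and equals $J^{-1}$. Applying (8.2) with $X=J^{-1}$, $Y=G_k$ and $\lambda=1/(2N^2)$, we find that $G_k$ is positive definite and $\|G_k^{-1}-J\|\le8N^5\eta\le N^6\eta$. The claim follows.

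A second use of (8.2), with $X=H$, $Y=G^{-1}$ and $\lambda=N^{-6}$, shows that the current matrix $G$ satisfies $\|G-H^{-1}\|\le2N^{21}\eta$.

To perform step (1), let $s$ be the rounding of $\sigma(r)$, and let $x^+$ be the rounding of $x-\mu^{-1}GB^{\mathrm T}s$. Since $\mu\ge1$ and $\|s\|\le N$,

$$\begin{aligned}\|x^+-(x-u)\|&\le\|G-H^{-1}\|\,\|B\|\,\|s\|+\|H^{-1}\|\,\|B\|\,\|s-\sigma(r)\|+N\eta\\&\le(2N^{23}+N^8+N)\eta\le1/N.\end{aligned}$$

This completes the induction.

The entries of $x,r,\rho,D,s$ and $G$ are multiples of $\eta$ of magnitude $N^{O(1)}$. Hence $Bx$, $GB^{\mathrm T}s$, $G\beta$ and $\beta^{\mathrm T}G\beta$ can be computed exactly with $O(\log N)$ bits. Each entry that is rounded is a rational expression of bounded length in such numbers. One evaluation of (8.1) takes $O(n^2)$ operations, and the rest of an iteration takes $O(pn)$. $\square$

## 9. Finding an optimal vertex

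**Lemma 7.** *For every $x^0\in\mathbb R^n$ there is a basic point $v$ with $F(v)\le F(x^0)$. If $A$ has rank $n$, then $v$ is defined by equations of the form $t_i(x)=0$ alone. For $x^0=\hat x$, such a point can be found with $O((m+n)n^2)$ operations on integers of $O(L)$ bits.*

**Proof.** We keep the current point $x$ as the solution of a nonsingular system $Qx=g$, beginning with $Q=I$ and $g=x^0$. For $j=1,\dots,n$ in turn, we replace the $j$th equation without increasing $F$.

Let $\xi$ be the $j$th column of $Q^{-1}$. The other $n-1$ equations define the line $\{x+\lambda\xi\}$, and $\xi_j=1$ because row $j$ of $Q$ has not yet been changed.

If $a_i^{\mathrm T}\xi=0$ for all $0\le i\le m$, then $F$ is constant on the line, and we take $x_j=0$ as the new equation. This case cannot occur when $A$ has rank $n$.

Otherwise, call $t_i(x)/(a_i^{\mathrm T}\xi)$ a *breakpoint* for each $i$ with $a_i^{\mathrm T}\xi\ne0$. Take the largest breakpoint that is at most 0 and the smallest that is at least 0; at least one of them exists. They bound an interval or half-line containing 0 on which $F(x+\lambda\xi)$ is affine and nonnegative. Its minimum there is therefore attained at one of these breakpoints. Move to that breakpoint, and take the corresponding $t_i(x)=0$ as the new equation. The new matrix $Q'$ satisfies

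$$\det Q'=(a_i^{\mathrm T}\xi)\det Q\ne0,\qquad Q'^{-1}=Q^{-1}-\frac{\xi\,(a_i-\mathbf e_j)^{\mathrm T}Q^{-1}}{a_i^{\mathrm T}\xi},$$

where $\mathbf e_j$ is the $j$th unit vector. After $n$ replacements the point is basic.

Each replacement takes $O((m+n)n)$ operations. We store $\det Q$ and the integer matrix $(\det Q)Q^{-1}$, whose entries are at most $\Delta$ in absolute value. When $x^0=\hat x$, the entries of $g$ are multiples of $\eta$ of magnitude $2^{O(L)}$. Every point examined thus has the common denominator $|\det Q|/\eta$, for its own matrix $Q$, and numerators of $O(L)$ bits. So the whole computation is exact with $O(L)$ bits. $\square$

**Proof of Theorem 1.** Compute $\hat x$ as in Section 7, and obtain a basic point $v$ from it by Lemma 7. Since $p=O(m+n)$ and $\log N=O(L)$, Theorem 2 and Lemma 7 give the stated bounds on operations and precision.

There are finitely many basic points, so Lemma 7 also shows that some basic point $v^*$ minimizes $F$ over $\mathbb R^n$. By Lemma 6,

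$$0\le F(v)-F(v^*)\le\frac1{2\Delta^2}.$$

Both $F(v)$ and $F(v^*)$ are fractions with denominators at most $\Delta$, so they are equal. Hence $v$ minimizes $F$, and Lemma 5 decides whether the program is infeasible, is unbounded, or has $v$ as an optimal solution. In the last case $t_0(v)>0$. If $A$ has rank $n$, the $n$ independent equations defining $v$ are then all tight constraints of $Ax\ge b$, and $v$ is a vertex. $\square$
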